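# The proximal point and extragradient methods can fail to converge weakly for bilinear equilibrium problems in $L^p[0,1]$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Banach spaces, weak convergence of the proximal point and extragradient methods is known when the duality mapping is weakly sequentially continuous. This hypothesis excludes $L^p[0,1]$ for $p\ne2$, where convergence is obtained by modifying the methods, for instance with a Halpern anchor. We prove that the unmodified methods can fail there, even for unconstrained linear problems. For every $1<p<\infty$ with $p\neq2$ and every compact interval of positive stepsizes, we construct a compact skew linear operator from $L^p[0,1]$ to its dual and a starting point such that neither the iterates nor their Cesàro means converge weakly. One example serves both methods and all stepsizes in the interval. For $p<2$, its bifunction satisfies all the assumptions of the strong convergence theorems of Hieu and Strodiot.

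**Mathematics Subject Classification.** 47J25, 47H05, 90C33, 46B20.

**Keywords.** Equilibrium problem, proximal point method, extragradient method, duality mapping, weak convergence, energy cascade.

## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Given a closed convex set $C\subset E$ and a bifunction $f$, the equilibrium problem asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We study its simplest instances,

$$C=E,\qquad f(x,y)=\langle Ax,y-x\rangle, \tag{1}$$

where $A:E\to E^*$ is bounded, linear and monotone. The solution set is $\ker A$. We call $A$ *skew* if $\langle Ax,x\rangle=0$ for all $x$. In that case $f(x,y)=\langle Ax,y\rangle$ is the payoff of a symmetric bilinear zero-sum game.

The two basic algorithms are the proximal point method [18] and the extragradient method [12]. In Hilbert spaces they converge weakly for solvable monotone problems under the usual assumptions, and strongly for linear ones (compare [1]). Güler [8] showed that strong convergence of the proximal point method can fail for a nonlinear problem. Bauschke and Tung [4] recently showed that it can also fail for Cesàro means of firmly nonexpansive iterates. In these examples weak convergence persists. It also persists for resolvents of *accretive* operators in $L^p$, by a theorem of Reich [16].

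Less is known for monotone problems in Banach spaces. The standard estimates show that the iterates are bounded and that their weak cluster points are solutions. To obtain a single cluster point, Kamimura, Kohsaka and Takahashi [11], Takahashi and Zembayashi [20], and Iusem and Nasri [10] assume weak sequential continuity of $J$, or of the gradient of the Bregman function. In $L^p[0,1]$, the mapping $J$ has this property only for $p=2$ [15].

Hieu and Strodiot [9] need no such hypothesis. They add a Halpern anchor to the extragradient and linesearch methods and prove strong convergence. In a Hilbert space, the anchor improves weak convergence to strong convergence, and for (1) it is superfluous. Their theorems therefore raise the following question.

**Question:** *In $L^p[0,1]$, does the anchor only improve the mode of convergence, or can the methods fail to converge without it? Do linearity of the problem or averaging of the iterates suffice?*

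Theorem 5.1 shows that, for every $p\ne2$ and stepsizes in any prescribed compact subinterval of $(0,\infty)$, both methods can fail to converge weakly for a compact skew operator. The ergodic means, which are the usual output of mirror-prox methods [14], fail as well. Thus $p=2$ is the only exponent for which weak convergence is guaranteed, even for (1). We know of no earlier example of this kind. A related linear question, about alternating Bregman projections, is discussed in [3] and is not treated here.

Both methods discretize the Hamiltonian system $\frac{d}{dt}Jx=-Ax$. They damp an oscillation of frequency $\omega$ in about $\omega^{-2}$ steps. When $p\ne2$, the nonlinearity of $J$ couples different frequencies. We arrange that energy at frequency about $2^{-k}$ passes to frequency about $2^{-k-1}$ within $O(2^kk^{12})$ steps, long before it is damped.

Energy cascades built from resonances appear, in the direction of high frequencies, in [6, 21]. To make each transfer irreversible we borrow the idea that many weakly coupled oscillators act as friction [7, 19]. Our energy balance is of Manley–Rowe type [13].

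Section 2 states the algorithms and records two convergent cases. Section 3 proves the cascade for a system of oscillators, and Section 4 realizes this system in a Lebesgue space. Section 5 contains the main theorem and its consequence for the algorithms of [9].

## 2. Preliminaries

The Lyapunov functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies

$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle z-x,Jy-Jz\rangle. \tag{2}$$

For a nonempty closed convex set $F$, the minimizer of $\phi(\cdot,x)$ on $F$ is denoted by $\Pi_Fx$. If $E=L^p$ and $1/p+1/q=1$, then

$$J^{-1}h=\|h\|_q^{2-q}\psi(h),\qquad \psi(t)=|t|^{q-1}\operatorname{sgn}t.$$

For $1<p\le2$ one has $\phi(x,y)\ge(p-1)\|x-y\|^2$; see [2].

Fix $0<\lambda_-\le\lambda_+<\infty$. For problem (1), the two methods take the following form.

**Algorithm 2.1** (Proximal point method). *Choose $\lambda_n\in[\lambda_-,\lambda_+]$ and solve*

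$$Jx_{n+1}+\lambda_nAx_{n+1}=Jx_n.$$

This equation has a unique solution [17].

**Algorithm 2.2** (Extragradient method). *Choose $\lambda_-\le\mu_n\le\lambda_n\le\lambda_+$ and compute*

$$Jy_n=Jx_n-\lambda_nAx_n,\qquad Jx_{n+1}=Jx_n-\mu_nAy_n.$$

The usual choice is $\mu_n=\lambda_n$. Smaller values of $\mu_n$ will let us treat the linesearch method.

The next result shows where a counterexample cannot be found. Part (i) is classical. Part (ii) adapts an argument of Boyle and Dykstra [5] and covers every symmetric monotone $A$.

**Proposition 2.1.** *Let $A$ be bounded, linear and monotone. Then $x_n\to\Pi_{\ker A}x_0$ in norm in each of the following cases.*

(i) *$E$ is a Hilbert space and either algorithm is used, with $\lambda_+\|A\|<1$ for Algorithm 2.2.*

(ii) *Algorithm 2.1 is used and $|\langle Ax,y\rangle|\le K[x][y]$ for some $K$ and all $x,y$, where $[x]=\langle Ax,x\rangle^{1/2}$.*

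*Proof.* (i) Each step is a linear map that commutes with $A$ and fixes $\ker A$. By the usual Fejér inequalities, the steps are nonexpansive and $Ax_n\to0$ for every starting point. Hence orbits starting in $\operatorname{ran}A$, or in its closure, tend to zero. Monotonicity gives the orthogonal decomposition $E=\ker A\oplus\overline{\operatorname{ran}A}$.

(ii) Let $x^\dagger=\Pi_{\ker A}x_0$. Then $\langle Ax,x^\dagger\rangle=0$ for all $x$, and (2) gives

$$\phi(x^\dagger,x_n)\ge\phi(x^\dagger,x_{n+1})+2\lambda_n[x_{n+1}]^2.$$

Thus $\{x_n\}$ is bounded, $\sum[x_n]^2<\infty$ and $Ax_n\to0$. By (2) again,

$$\phi(x^\dagger,x_0)-\phi(x^\dagger,x_n)-\phi(x_n,x_0)=2\sum_{m<n}\lambda_m\langle Ax_{m+1},x_n\rangle=O(\sqrt n\,[x_n]).$$

Take a subsequence along which $\sqrt n\,[x_n]\to0$ and $x_n\rightharpoonup\bar x\in\ker A$. Along it, $\liminf\phi(x_n,x_0)\ge\phi(\bar x,x_0)\ge\phi(x^\dagger,x_0)$. So the nonincreasing sequence $\phi(x^\dagger,x_n)$ tends to zero, and uniform convexity gives $x_n\to x^\dagger$. □

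The construction depends on a large integer $k_0$. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Implied constants never depend on $k_0$, on the level $k\ge k_0$, or on time. We increase $k_0$ finitely many times without further comment.

## 3. A chain of resonant oscillators

For $k\ge k_0$ put

$$\omega_k=2^{-k}\Big(1+\frac1k\Big),\qquad \nu_k=\omega_k-2\omega_{k+1}=\frac{2^{-k}}{k(k+1)},$$

$$\delta_k=2^{-k}k^{-14},\qquad M_k=k^{11},\qquad W_k=M_k\delta_k=2^{-k}k^{-3},$$

$$\Gamma_k=2^{-k}k^{-10},\qquad D_k=k^2/\Gamma_k=2^kk^{12},\qquad T_k=kD_k.$$

For integers $|m|<M_k$ let

$$\nu_{k,m}=\nu_k+m\delta_k,\qquad \beta_{k,m}=\Big(\frac{k^{-10}\delta_k}{\nu_{k,m}}\Big(1-\frac{|m|}{M_k}\Big)\Big)^{1/2}.$$

Since $W_k\le\nu_k/2$, we have

$$\nu_k/2\le\nu_{k,m}\le 3\nu_k/2,\qquad \sum_m\beta_{k,m}^2\le k^{-10}. \tag{3}$$

Let $\mathcal H=\mathbb R^2\oplus\bigoplus_{k\ge k_0}\mathcal H_k$, where $\mathcal H_k=\mathbb C\times\mathbb C^{2M_k-1}$. We regard $\mathcal H$ as a real Hilbert space with norm $|\cdot|$. The two coordinates of $z\in\mathcal H$ in $\mathbb R^2$ are called $\xi$ and $\zeta$. Its component at *level* $k$ is $z_k=(a_k,(b_{k,m})_m)$, and $\nabla_k$ is the gradient with respect to $z_k$.

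Define $L$ to be zero on $\mathbb R^2$, to multiply $a_k$ by $i\omega_k$, and to multiply $b_{k,m}$ by $i\nu_{k,m}$. This operator is compact and skew, and its norm on $\mathcal H_k$ is at most $2^{1-k}$. Set

$$B_k=\sum_m\beta_{k,m}b_{k,m},\qquad P_k(z)=\operatorname{Re}\big(\bar a_ka_{k+1}^2B_k\big),\qquad P=\sum_{k\ge k_0}P_k.$$

The initial point $z^0$ has

$$\xi=\zeta=1,\qquad a_{k_0}=1,\qquad a_k=1/k\ \ (k>k_0),\qquad b_{k,m}=0.$$

In particular $|z^0|\le2$. We consider Lipschitz curves $z:[0,\infty)\to\mathcal H$ with the following properties.

**Condition A:**

A1. $z(0)=z^0$ and $|z(t)|\le R$ for all $t$.

A2. For every $k\geq k_0$ and almost every $t$,

$$\dot z_k=L\big(z_k+\rho(t)\nabla_kP(z)+e_k(t)\big),$$

where $\rho$ is real, measurable and of constant sign, and $\Theta^{-1}\le|\rho|\le\Theta$.

A3. $\int_0^{T_{k+2}}|e_k(t)|\,dt\le2^kk^{-20}$ for every $k\geq k_0$.

In this section, the implied constants and the required size of $k_0$ depend only on $R$ and $\Theta$. Write $I_k=|a_k|^2$.

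**Lemma 3.1.** *Assume Condition A. Then the following hold for every $k\ge k_0$.*

(i) *For $0\le s\le t\le T_{k+1}$,*

$$|e^{i\omega_k(t-s)}a_k(s)-a_k(t)|\lesssim\Gamma_k(t-s)+k^{-20}.$$

(ii) *There are measurable functions $\kappa_k\asymp1$ such that, with*

$$Q_k(t)=\Gamma_k\int_0^t\kappa_kI_kI_{k+1}^2\,ds,\qquad Q_{k_0-1}\equiv1,$$

*we have*

$$\big|I_k-k^{-2}-(1-k^{-2})Q_{k-1}+Q_k\big|\le k^{-3}\quad\text{on }[0,T_k]. \tag{4}$$

*Proof.* Put $F_k=a_k\bar a_{k+1}^2$, and denote the coordinates of $e_k$ by $e_k'$ and $e_{k,m}$. Condition A2 reads

$$\dot a_k=i\omega_k\big(a_k+\rho a_{k+1}^2B_k+2\rho a_{k-1}\bar a_k\bar B_{k-1}+e_k'\big), \tag{5}$$

$$\dot b_{k,m}=i\nu_{k,m}\big(b_{k,m}+\rho\beta_{k,m}F_k+e_{k,m}\big). \tag{6}$$

The term with index $k-1$ is absent for $k=k_0$. Consider the Fejér kernel

$$K_k(u)=\delta_k\sum_{|m|<M_k}\Big(1-\frac{|m|}{M_k}\Big)e^{im\delta_ku}=\frac{\delta_k}{M_k}\,\frac{\sin^2(W_ku/2)}{\sin^2(\delta_ku/2)}.$$

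On $(0,\pi/\delta_k]$ it satisfies $0\le K_k(u)\le\min\{W_k,\pi^2/(W_ku^2)\}$. On $(0,\pi/W_k]$ it is at least $4W_k/\pi^2$. Consequently

$$\int_0^{\pi/W_k}K_k\ge1,\qquad\int_0^{\pi/\delta_k}K_k\lesssim1,\qquad\int_0^{\pi/\delta_k}uK_k(u)\,du\lesssim2^kk^3\log k. \tag{7}$$

Note that $T_{k+2}\le\pi/\delta_k$. Solve (6) with $b_{k,m}(0)=0$, multiply by $\beta_{k,m}$ and sum over $m$. By (3) and A3, for $t\le T_{k+2}$,

$$B_k(t)=ik^{-10}\int_0^tK_k(t-s)\rho(s)e^{i\nu_k(t-s)}F_k(s)\,ds+O(k^{-20}). \tag{8}$$

Hence $|B_k|\lesssim k^{-10}$ on $[0,T_{k+2}]$. Inserting the bounds for $B_k$ and $B_{k-1}$ into (5) proves (i).

Since $\nu_k=\omega_k-2\omega_{k+1}$, part (i) gives

$$|e^{i\nu_k(t-s)}F_k(s)-F_k(t)|\lesssim\Gamma_k(t-s)+k^{-20}\qquad(s\le t\le T_{k+1}).$$

Put $\sigma_k(t)=\int_0^tK_k(t-s)\rho(s)\,ds$. By (7) and (8),

$$B_k=ik^{-10}\sigma_kF_k+O(k^{-17}\log k)\quad\text{on }[0,T_{k+1}].$$

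On the same interval, the flux $\Phi_k=2\omega_k\rho\operatorname{Im}(\bar F_kB_k)$ therefore satisfies

$$\Phi_k=\Gamma_k\,(2^{k+1}\omega_k\rho\sigma_k)\,I_kI_{k+1}^2+O(2^{-k}k^{-17}\log k).$$

The factor in parentheses is nonnegative and bounded. By (7), it is bounded away from zero on $[\pi/W_k,T_{k+1}]$. Let $\kappa_k$ equal this factor there, and equal $1$ elsewhere. The change on $[0,\pi/W_k]$ contributes $O(\Gamma_k/W_k)=O(k^{-7})$ to the integral, so

$$\int_0^t\Phi_k\,ds=Q_k(t)+O(k^{-4}\log k)\qquad(t\le T_{k+1}).$$

Finally, $2\omega_k/\omega_{k-1}=1-k^{-2}$, so (5) yields

$$\dot I_k=-\Phi_k+(1-k^{-2})\Phi_{k-1}+O(2^{-k}|e_k|),$$

with $\Phi_{k_0-1}=0$. Integration gives (4), because $I_k(0)=k^{-2}+(1-k^{-2})Q_{k-1}(0)$ for every $k\ge k_0$. □

We can now show that the energy visits every level.

**Theorem 3.1.** *Assume Condition A, with $k_0$ large enough in terms of $R$ and $\Theta$. There is a constant $\Lambda=\Lambda(R,\Theta)$ such that, for every $k>k_0$:*

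(i) *$|a_k(t)|\le2/k$ for $t\le2^k$;*

(ii) *the set of $t\in[0,\Lambda D_k]$ with $|\operatorname{Re}a_k(t)|\ge1/2$ has measure $\gtrsim D_k$.*

*Proof.* Part (i) follows from Lemma 3.1(i) with $s=0$. For (ii), we construct by induction times $\tau_{k-1}$, $k\ge k_0$, such that

$$\tau_{k-1}\le\tfrac12\Lambda D_k,\qquad Q_{k-1}(\tau_{k-1})\ge\tfrac12,\qquad Q_k(\tau_{k-1})\le k^{-3}. \tag{9}$$

Start with $\tau_{k_0-1}=0$, and suppose that (9) holds. Since $Q_{k-1}$ is nondecreasing, (4) gives

$$I_k\ge\tfrac12-Q_k+\tfrac14k^{-2}\quad\text{on }[\tau_{k-1},T_k]. \tag{10}$$

Let $\tau$ be the largest $t\le T_k$ with $Q_k(t)\le1/2$ and $Q_{k+1}(t)\le(k+1)^{-3}$. By (4),

$$I_{k+1}\asymp Q_k+k^{-2},\qquad I_{k+2}\lesssim k^{-2}\quad\text{on }[0,\tau]. \tag{11}$$

If $\tau>\tau_{k-1}$, then (10) and (11) show that, almost everywhere on $[\tau_{k-1},\tau]$,

$$\dot Q_k\gtrsim\Gamma_k\big(\tfrac12-Q_k+k^{-2}\big)\big(Q_k+k^{-2}\big)^2.$$

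Using $Q_k$ as the variable of integration, we obtain

$$\Gamma_k(\tau-\tau_{k-1})\lesssim\int_0^{1/2}\frac{dQ}{(\frac12-Q+k^{-2})(Q+k^{-2})^2}\lesssim k^2,$$

$$\Gamma_k\int_{\tau_{k-1}}^{\tau}I_{k+1}\,dt\lesssim\int_0^{1/2}\frac{dQ}{(\frac12-Q+k^{-2})(Q+k^{-2})}\lesssim\log k.$$

These constants do not depend on $\Lambda$. We may therefore fix $\Lambda\ge2$ so that in all cases $\tau\le\tau_{k-1}+\frac12\Lambda D_k\le\Lambda D_k<T_k$.

On $[0,\min\{\tau,\tau_{k-1}\}]$ we have $I_{k+1}\lesssim k^{-2}$, by (9) and (11). Hence $\Gamma_k\int_0^\tau I_{k+1}\,dt\lesssim\Lambda+\log k$, and (11) gives

$$Q_{k+1}(\tau)\lesssim k^{-4}(\Lambda+\log k).$$

Thus $Q_{k+1}(\tau)<(k+1)^{-3}$. The definition of $\tau$ now forces $Q_k(\tau)=1/2$. Since $D_k\le D_{k+1}/2$, the choice $\tau_k=\tau$ completes the induction.

As long as $t\le T_k$ and $Q_k\le k^{-2}/4$, inequality (4) gives $I_{k+1}\lesssim k^{-2}$, and so $\dot Q_k\lesssim\Gamma_kk^{-4}$. By (9), the bound $Q_k\le k^{-2}/4$ therefore holds on an interval of length $\gtrsim D_k$ that starts at $\tau_{k-1}$ and lies in $[0,\Lambda D_k]$. On this interval $|a_k|^2\ge1/2$, by (10).

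Divide the interval into periods of length $2\pi/\omega_k=o(D_k)$. By Lemma 3.1(i), on each period $a_k$ differs by $O(k^{-10})$ from a uniform rotation. Since $2^{-1/2}\cos(\pi/6)>1/2$, we have $|\operatorname{Re}a_k|\ge1/2$ on at least a third of each full period. This proves (ii). □

## 4. Realization in $L^q$

Fix $1<q<\infty$ with $q\ne2$. We embed $\mathcal H$ in $L^q$ using two probability measures. The first produces the interaction $P$. The second makes a sparse set of levels visible to the weak topology. Constants in this section depend only on $q$, unless an additional exponent is indicated.

Consider the product of real lines indexed by the real coordinates of $\mathcal H$. Let $g$ be its coordinate sequence, $\mathbb G$ the standard Gaussian product measure, and $\gamma$ the standard Gaussian density on $\mathbb R$.

**The first measure.** Put

$$h_k=P_k(g)\,\mathbf 1_{\{|P_k(g)|\le k^{-2}\}},\qquad \mathbb P_1=\Big(1+\sum_{k\ge k_0}h_k\Big)\mathbb G.$$

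Each $h_k$ is odd in the group of variables $(b_{k,m})_m$. So $\mathbb P_1$ is a probability measure, with density between $1/2$ and $3/2$. By (3), $\|P_k(g)\|_{L^{22}(\mathbb G)}\lesssim k^{-5}$. Since $|h_k-P_k(g)|\le k^{20}|P_k(g)|^{11}$, we get

$$\|h_k-P_k(g)\|_{L^2(\mathbb G)}\lesssim k^{-35}. \tag{12}$$

**The second measure.** Let $\mathcal S=\{j_1,j_2,\dots\}$, where $j_1=2^{k_0}$ and $j_{l+1}=2^{j_l}$. Call the real coordinates $\operatorname{Re}a_j$, $j\in\mathcal S$, *marked*. Let $t_*$ be the median of the modulus of a standard Gaussian, and put $\chi(t)=\operatorname{sgn}(|t|-t_*)$. Thus $\int\chi\gamma=0$.

Under $\mathbb P_2$, the unmarked coordinates are independent standard Gaussians. Given these, the marked coordinates are independent, each with the even density

$$\big(1+\operatorname{sgn}(g_\xi)\chi(t)\big)\gamma(t).$$

**The embedding.** Let $(X,\mathbb P)$ be the disjoint union of these two probability spaces, each with weight $1/2$. It is a standard atomless probability space, so we identify it with $[0,1]$. For finitely supported $z$, let $Uz=\langle g,z\rangle$ on each part. For every $1\le s<\infty$,

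$$\|Uz\|_{s}\asymp|z|, \tag{13}$$

with constants depending only on $s$. The lower bound follows from $\mathbb P_1\ge\mathbb G/2$. The upper bound is clear for $\mathbb P_1$. For $\mathbb P_2$, condition on $g_\xi$: the other coordinates are then independent and symmetric with uniformly bounded moments, so Khintchine's inequality applies. Thus $U$ extends to $\mathcal H$.

Define

$$N_l(z)=\int|Uz|^q\,d\mathbb P_l\ \ (l=1,2),\qquad N=\tfrac12(N_1+N_2),\qquad H(z)=\tfrac12\|Uz\|_q^2=\tfrac12N(z)^{2/q},$$

$$\ell(z)=\int J^{-1}Uz\,d\mathbb P=N(z)^{2/q-1}\int\psi(Uz)\,d\mathbb P.$$

The function $H$ is convex, and $\nabla H=U^*J^{-1}U$. By (13), there is $R=R(q)$ such that $H(z)\le H(z^0)$ implies $|z|\le R-1$. We work on the convex set

$$\mathcal D=\{z\in\mathcal H:\ \xi=\zeta=1,\ |z|\le R\},$$

on which $N\asymp1$. For $j\in\mathcal S$, the size of the other marked coordinates is

$$\Delta_j(z)=\Big(\sum_{l\in\mathcal S,\ l\ne j}(\operatorname{Re}a_l)^2\Big)^{1/2}.$$

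**Lemma 4.1.** *On $\mathcal D$, the maps $\nabla H$, $\nabla N_2$ and $\ell$ are bounded and Lipschitz. Moreover, for $z,w\in\mathcal D$ and $k\ge k_0$,*

$$\langle\nabla H(z)-\nabla H(w),z-w\rangle\gtrsim|z-w|^2,\qquad|\nabla_kH(z)|\gtrsim|z_k|. \tag{14}$$

*Proof.* For $z\in\mathcal D$, the law of $Uz$ has density at most $1$. Indeed, under $\mathbb P_1$ it is dominated by $3/2$ times a Gaussian law of variance at least $1$. Under $\mathbb P_2$, the variable $Uz$ has the independent summand $g_\zeta$.

Since $q-2>-1$, this and (13) show that $|Uz|^{q-2}$ is bounded in $L^s$ for some $s>1$. They also show that $\mathbb P(|Uz|^{q-2}<\varepsilon)\to0$ as $\varepsilon\to0$, uniformly on $\mathcal D$. Hölder's inequality and (13) now give

$$\int|Uz|^{q-2}|Uv||Uv'|\,d\mathbb P\lesssim|v||v'|,\qquad\int|Uz|^{q-2}|Uv|\,d\mathbb P\lesssim|v|.$$

Since $\|Uv\|_4\lesssim\|Uv\|_2$, a set of sufficiently small probability carries at most half of $\int(Uv)^2d\mathbb P$. Hence also

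$$\int|Uz|^{q-2}(Uv)^2\,d\mathbb P\gtrsim|v|^2.$$

The function $\psi$ is locally absolutely continuous with $\psi'(t)=(q-1)|t|^{q-2}$. Integrating along segments in $\mathcal D$ and using Fubini's theorem proves the Lipschitz assertions. Boundedness follows from (13).

Along a segment in $\mathcal D$ with direction $v$, the second derivative of $H$ is almost everywhere

$$N^{2/q-1}\Big[(q-1)\int|Uz|^{q-2}(Uv)^2d\mathbb P+\frac{2-q}{N}\Big(\int\psi(Uz)Uv\,d\mathbb P\Big)^2\Big].$$

By Cauchy–Schwarz, the bracket is at least $\min\{1,q-1\}\int|Uz|^{q-2}(Uv)^2d\mathbb P$. This proves the first inequality in (14).

Changing the sign of the whole level $k$ preserves every polynomial $P_l$, and hence $\mathbb P_1$. It also preserves $\mathbb P_2$. So $H$ is even in $z_k$, and $\nabla_kH$ vanishes where $z_k=0$. The second inequality follows from the first by taking for $w$ the point $z$ with level $k$ set to zero. □

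**Lemma 4.2.** *There are real functions $r$ and $\rho$ on $\mathcal D$, with $r\asymp1$, $|\rho|\asymp1$ and $\operatorname{sgn}\rho=\operatorname{sgn}(q-2)$, such that for all $k\ge k_0$,*

$$\nabla_kH(z)=r(z)\big(z_k+\rho(z)\nabla_kP(z)+\varepsilon_k(z)\big).$$

*Here $|\varepsilon_k(z)|\lesssim k^{-35}$ if $k\notin\mathcal S$, and $|\varepsilon_k(z)|\lesssim k^{-35}+\Delta_k(z)$ if $k\in\mathcal S$.*

*Proof.* The polynomial $P_k$ is homogeneous of degree four. It is harmonic, being the real part of a function that is holomorphic or antiholomorphic in each complex variable. For $|z|=1$, the mean value property gives

$$\int P_k(g)e^{s\langle g,z\rangle-s^2/2}\,d\mathbb G=\int P_k(g+sz)\,d\mathbb G=s^4P_k(z).$$

By uniqueness of Laplace transforms, the conditional expectation of $P_k(g)$ given $\langle g,z\rangle=t$ is $(t^4-6t^2+3)P_k(z)$. With $m_q=\int|t|^q\gamma(t)\,dt$, we have

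$$\int|t|^q(t^4-6t^2+3)\gamma(t)\,dt=q(q-2)m_q.$$

Therefore

$$N_1(z)=m_q|z|^q+q(q-2)m_q|z|^{q-4}P(z)+\sum_kY_k(z), \tag{15}$$

where $Y_k(z)=\int|Uz|^q(h_k-P_k(g))\,d\mathbb G$. By (12) and Hölder's inequality, $|\nabla Y_k|\lesssim k^{-35}$ for $|z|\le R+1$.

For a differentiable function $G$, put

$$\mathcal T_kG=\nabla_kG-(\partial_\zeta G)z_k.$$

Suppose that $G$ is invariant under rotations of the plane spanned by the $\zeta$-axis and one real coordinate axis of $\mathcal H_k$. Since $\zeta=1$ on $\mathcal D$, the corresponding coordinate of $\mathcal T_kG$ then vanishes on $\mathcal D$. This applies to functions of $|z|$, and to $Y_l$ for $l\notin\{k-1,k\}$. Hence (15) gives

$$\mathcal T_kN_1=q(q-2)m_q|z|^{q-4}\nabla_kP+O(k^{-35}). \tag{16}$$

For the same reason, all unmarked coordinates of $\mathcal T_kN_2$ vanish. Now let $j\in\mathcal S$, and let $g_j$ be the marked coordinate at level $j$. Under $\mathbb P_2$, the joint law of $g_j$ and the unmarked coordinates has density $1+\operatorname{sgn}(g_\xi)\chi(g_j)$ with respect to the Gaussian law. The second term is odd under $g\mapsto-g$. Thus $N_2(z)=m_q|z|^q$ on the subspace $\{\Delta_j=0\}$, and $\mathcal T_jN_2$ vanishes on its intersection with $\mathcal D$. By Lemma 4.1,

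$$|\mathcal T_jN_2(z)|\lesssim\Delta_j(z). \tag{17}$$

On $\mathcal D$ we have $\partial_\zeta N_1=qm_q|z|^{q-2}+O(1/k_0)$. Also $0\le\partial_\zeta N_2\lesssim1$, because $N_2$ is convex and even in $\zeta$. So $\partial_\zeta N\asymp1$. Since $\nabla_kN=(\partial_\zeta N)z_k+\mathcal T_kN$, the lemma follows from (16) and (17) with

$$r=\frac1qN^{2/q-1}\partial_\zeta N,\qquad\rho=\frac{q(q-2)m_q|z|^{q-4}}{2\,\partial_\zeta N}.\qquad\square$$

**Lemma 4.3.** *There are constants $c_0,C_0>0$ such that, for $z\in\mathcal D$ and $j\in\mathcal S$,*

$$|\ell(z)|\le C_0\big(|a_j|+\Delta_j(z)\big), \tag{18}$$

$$\operatorname{sgn}(q-2)\,\ell(z)\ge c_0\mathbf 1_{\{|\operatorname{Re}a_j|\ge1/2\}}-C_0\Delta_j(z). \tag{19}$$

*Proof.* Since $\mathbb P_1$ is symmetric, it contributes nothing to $\ell$. If all marked coordinates of $z$ vanish, then $Uz$ is a centered Gaussian under $\mathbb P_2$, so $\ell(z)=0$. As $\ell$ is Lipschitz, this proves (18). It also suffices to prove (19) when $\Delta_j(z)=0$.

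In that case put $u=\operatorname{Re}a_j$. Under $\mathbb P_2$ we have $Uz=g_\xi+ug_j+\varsigma G$, where $1\le\varsigma\le R$ and $G$ is a standard Gaussian independent of $(g_\xi,g_j)$. Define

$$\Psi(y)=\mathbb E\,\psi(y+\varsigma G),\qquad V(y)=\int_0^\infty\big(\Psi(y+x)-\Psi(y-x)\big)\gamma(x)\,dx.$$

Then $\Psi$ is odd and $V$ is even. Using the joint density of $(g_\xi,g_j)$ and $\int\chi\gamma=0$, we find

$$\int\psi(Uz)\,d\mathbb P_2=\int\big(V(ut)-V(ut_*)\big)\chi(t)\gamma(t)\,dt. \tag{20}$$

The variable $|y+\varsigma G|$ is strictly stochastically increasing in $|y|$. So the even function $\Psi'(y)=(q-1)\mathbb E|y+\varsigma G|^{q-2}$ is strictly increasing in $|y|$ if $q>2$, and strictly decreasing if $q<2$. Since $|y+x|>|y-x|$ for $x,y>0$, the derivative $V'(y)$ has the sign of $q-2$ for $y>0$.

For $u\ne0$, the integrand in (20) therefore has the sign of $q-2$ almost everywhere. The integral is continuous in $(u,\varsigma)$, so it is bounded away from zero on the compact set $1/2\le|u|\le R$, $1\le\varsigma\le R$. Since $N\asymp1$, (19) follows. □

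## 5. Divergence of the two methods

Let $E=L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, and let $q$ be the conjugate exponent. Define

$$A=-ULU^*:E\to E^*,\qquad x_0=J^{-1}Uz^0. \tag{21}$$

The operator $A$ is compact and skew, and $\|A\|\lesssim2^{-k_0}$. From now on, constants may also depend on $\lambda_-$ and $\lambda_+$.

The range of $A$ lies in that of $U$. Hence both algorithms satisfy $Jx_n=Uz^n$, where

$$z^{n+1}=z^n+\mu_nL\nabla H(w^n). \tag{22}$$

For Algorithm 2.1, $\mu_n=\lambda_n$ and $w^n=z^{n+1}$. For Algorithm 2.2, $w^n=z^n+\lambda_nL\nabla H(z^n)$ and $Jy_n=Uw^n$.

**Lemma 5.1.** *All the points $z^n$ and $w^n$ lie in $\mathcal D$. Moreover,*

$$\sum_n\big(|z^{n+1}-z^n|^2+|w^n-z^n|^2+|L\nabla H(z^n)|^2\big)\lesssim1, \tag{23}$$

$$\sum_n\big(|z_k^n|^2+|w_k^n|^2\big)\lesssim\nu_k^{-2}\qquad(k\ge k_0). \tag{24}$$

*Proof.* The coordinates $\xi$ and $\zeta$ never change. Put $d(z,w)=H(z)-H(w)-\langle\nabla H(w),z-w\rangle\ge0$. By Lemma 4.1, $d(z,w)\asymp|z-w|^2$ on $\mathcal D$.

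For Algorithm 2.1, skewness of $L$ gives $H(z^n)-H(z^{n+1})=d(z^n,z^{n+1})$. So the iterates stay in $\mathcal D$, and summation gives (23).

For Algorithm 2.2, suppose that $H(z^n)\le H(z^0)$, so that $|z^n|\le R-1$. Since $\|L\|$ is small, both $w^n$ and $z'=z^n+\lambda_nL\nabla H(w^n)$ lie in $\mathcal D$. Also $|z'-w^n|\lesssim\|L\|\,|w^n-z^n|$. By skewness,

$$H(z^n)-H(z')=d(z^n,w^n)-d(z',w^n)\gtrsim|w^n-z^n|^2.$$

As $z^{n+1}=(1-\mu_n/\lambda_n)z^n+(\mu_n/\lambda_n)z'$, convexity gives $H(z^n)-H(z^{n+1})\gtrsim|w^n-z^n|^2$. This continues the induction. It also gives (23), because $|w^n-z^n|=\lambda_n|L\nabla H(z^n)|$ and $|z^{n+1}-z^n|\le2|w^n-z^n|$.

Finally, (3) and (14) give $|L\nabla H(z^n)|\gtrsim\nu_k|z_k^n|$. Hence (23) implies (24). □

The factor $r$ in Lemma 4.2 is the same at all levels, so a change of time removes it together with the stepsizes. Put

$$t_0=0,\qquad t_{n+1}=t_n+\mu_nr(w^n).$$

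Then $t_{n+1}-t_n\asymp1$. Let $z(t)$ be the piecewise affine curve with $z(t_n)=z^n$, and let $w(t)=w^n$ on $[t_n,t_{n+1})$.

**Lemma 5.2.** *The curve $z(t)$ satisfies Condition A, with $R$ and $\Theta$ depending only on $p$. For every $j\in\mathcal S$,*

$$\int_0^{T_{j+2}}\big(\Delta_j(z(t))+\Delta_j(w(t))\big)\,dt\le2^{3j/4}. \tag{25}$$

*Proof.* The curve is Lipschitz, and A1 follows from Lemma 5.1. Since $\nabla H$ is bounded on $\mathcal D$, we have, for every $k$,

$$|\dot z_k(t)|+|w_k(t)-z_k(t)|\lesssim2^{-k}. \tag{26}$$

To prove (25), bound $\Delta_j$ by the sum of $|a_l|$ over $l\in\mathcal S\setminus\{j\}$.

If $l<j$, then $2^l\le j$, so $\nu_l^{-1}\le j^2$. By (24) and Cauchy–Schwarz, these levels together contribute $O(j^3T_{j+2}^{1/2})=O(j^{10}2^{j/2})$.

If $l>j$, then $l\ge2^j$. By (26), the coordinate $a_l$ of both $z(t)$ and $w(t)$ has modulus at most $2/l$ for $t\le T_{j+2}$. These levels together contribute $O(2^{-j}T_{j+2})=O(j^{13})$. This proves (25).

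By (22) and Lemma 4.2,

$$\dot z_k=L\big(w_k+\rho(w)\nabla_kP(w)+\varepsilon_k(w)\big).$$

The map $\nabla_kP$ depends only on levels $k-1,k,k+1$ and is Lipschitz on $\mathcal D$, uniformly in $k$. By (26), A2 holds with $\rho(t)=\rho(w(t))$ and $e_k(t)=\varepsilon_k(w(t))+O(2^{-k})$. Lemma 4.2 and (25) give

$$\int_0^{T_{k+2}}|e_k|\,dt\lesssim T_{k+2}(k^{-35}+2^{-k})+2^{3k/4}\lesssim2^kk^{-22}.$$

For large $k_0$ this implies A3. □

We come to the main result.

**Theorem 5.1.** *Let $E=L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. Let $0<\lambda_-\le\lambda_+<\infty$ and $\varepsilon>0$. There exist a compact skew linear operator $A:E\to E^*$ with $\|A\|\le\varepsilon$ and a point $x_0\in E$ with the following property.*

*Let $\{x_n\}$ be generated from $x_0$ by Algorithm 2.1 or 2.2, with any admissible stepsizes. Then $\{x_n\}$ is bounded and $\sum_n\|Ax_n\|^2<\infty$. However, for all weights $\pi_m$ bounded between two positive constants, the real sequence*

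$$\frac{\sum_{m<n}\pi_m\int_0^1x_m(s)\,ds}{\sum_{m<n}\pi_m} \tag{27}$$

*has no limit. In particular, neither $\{x_n\}$ nor its Cesàro or stepsize-weighted means converge weakly. For Algorithm 2.2, the same is true of $\{y_n\}$ and its means.*

*Proof.* Take $A$ and $x_0$ from (21), with $k_0$ large in terms of $p,\lambda_-,\lambda_+$ and $\varepsilon$. Since $Ax_n=-UL\nabla H(z^n)$, the first two assertions follow from Lemma 5.1.

We have $\int_0^1x_n=\ell(z^n)$. Let $\pi(t)=\pi_n/(t_{n+1}-t_n)$ on $[t_n,t_{n+1})$. This function is bounded between two positive constants. Put

$$\bar\ell(T)=\frac{\int_0^T\pi(t)\ell(z(t))\,dt}{\int_0^T\pi(t)\,dt}.$$

The function $\ell$ is bounded and Lipschitz on $\mathcal D$, and $|z^{n+1}-z^n|\to0$. So (27) differs from $\bar\ell(T)$ by $o(1)$, uniformly for $T\in[t_n,t_{n+1}]$. It suffices to show that $\bar\ell$ has no limit at infinity.

By Lemma 5.2, Theorem 3.1 applies to $z(t)$. Let $j\to\infty$ in $\mathcal S$. From Theorem 3.1(i), (18) and (25),

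$$\bar\ell(2^j)=O(j^{-1}+2^{-j/4})\to0.$$

From Theorem 3.1(ii), (19) and (25), there is $c>0$, independent of $j$, such that

$$\operatorname{sgn}(q-2)\,\bar\ell(\Lambda D_j)\ge c-O(2^{3j/4}/D_j).$$

The right-hand side tends to $c$. Hence $\bar\ell$ has no limit.

The assertion about $\{y_n\}$ follows because $\int_0^1y_n=\ell(w^n)$ and $|w^n-z^n|\to0$. □

The strong convergence theorems of [9] require anchor weights $\alpha_n\to0$ with $\sum\alpha_n=\infty$. The next result shows that the second requirement cannot be dropped even for weak convergence.

**Corollary 5.1.** *Let $E=L^p[0,1]$ with $1<p<2$. Consider Algorithm 3.1 or Algorithm 4.1 of [9], with fixed positive stepsize bounds and, for the latter, fixed admissible linesearch parameters. Take $C=E$, $S=I$ and the anchor $u=0$. There exist a bilinear bifunction satisfying all the assumptions of the corresponding convergence theorem, and a starting point, such that the iterates do not converge weakly whenever $\alpha_n\in[0,1)$ and $\sum\alpha_n<\infty$.*

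*Proof.* Let $f(x,y)=\langle Ax,y\rangle$, with $A$ and $x_0$ as in (21). This bifunction is monotone. It is jointly weakly sequentially continuous because $A$ is compact. Also,

$$f(x,y)+f(y,v)-f(x,v)=\langle Ax-Ay,y-v\rangle\ge-\frac{\|A\|}{2(p-1)}\big(\phi(x,y)+\phi(y,v)\big),$$

and the same holds with the arguments of $\phi$ reversed. So the $\phi$-Lipschitz-type condition holds, with constants small enough for the given stepsizes.

For $u=0$, each step of either algorithm is positively homogeneous. Hence the $n$th iterate is $\prod_{m<n}(1-\alpha_m)$ times the $n$th unanchored iterate. This product has a positive limit, so we may assume $\alpha_n\equiv0$. Algorithm 3.1 of [9] is then Algorithm 2.2 with $\mu_n=\lambda_n$, and Theorem 5.1 applies.

Now consider Algorithm 4.1 of [9]. There $\lambda_n\in[\lambda,1]$, and the parameter $\nu>0$ satisfies $\nu\varkappa<1$, where $\varkappa$ is the Lipschitz constant for $J^{-1}$ used in [9]. If $Ax_n=0$, the step is stationary, as is any step of Algorithm 2.2. Otherwise skewness gives

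$$f(y_n,x_n)=\lambda_n^{-1}\langle Jx_n-Jy_n,x_n-y_n\rangle\ge\phi(y_n,x_n)/(2\lambda_n).$$

So the linesearch accepts its first trial point $y_n$. The update is $Jx_{n+1}=Jx_n-\mu_nAy_n$, with

$$\mu_n=\nu\lambda_n\cdot\frac{\langle Jx_n-Jy_n,x_n-y_n\rangle}{\|Jx_n-Jy_n\|^2}\cdot\frac{\|Ax_n\|^2}{\|Ay_n\|^2}.$$

The first quotient is at most $\varkappa$. If $z^n,w^n\in\mathcal D$, then by (13) and (14) it is at least a constant $c_p>0$ depending only on $p$. The second quotient is $1+O(\|A\|)$, since $\|Ay_n-Ax_n\|\le\varkappa\|A\|\,\|Ax_n\|$.

For large $k_0$, it follows that $c_p\nu\lambda/2\le\mu_n\le\lambda_n$. The induction in Lemma 5.1 then keeps all points in $\mathcal D$. Theorem 5.1 applies with $\lambda_-=c_p\nu\lambda/2$ and $\lambda_+=1$. □

**Remark 5.1.** Weak divergence of the iterates and their means also occurs in every uniformly convex and uniformly smooth space $E$ admitting a linear isometric embedding $\iota:L^q[0,1]\to E^*$, for some $q\in(1,\infty)\setminus\{2\}$. Replace $U$ by $\iota U$ in (21). The function $H$ and the recursion (22) are unchanged, and $\langle x_n,\iota\mathbf 1\rangle=\ell(z^n)$.

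## 6. Conclusions

Proposition 2.1(i) and Theorem 5.1 give a dichotomy for problem (1) in $L^p[0,1]$, with admissible stepsizes bounded away from zero and infinity. If $p=2$, both methods always converge in norm. If $p\ne2$, both can fail to converge weakly, even after averaging. So the weak continuity hypothesis in the known convergence theorems cannot simply be removed, and the anchor in [9] restores a convergence that can otherwise be absent.

For the proximal point method, Proposition 2.1(ii) shows that this failure separates bilinear games from convex quadratic minimization.

The construction uses an infinite-dimensional Hilbertian subspace of $E^*$, so it does not cover $\ell^p$ for $p\ne2$. We have not decided whether the two methods always converge in norm for linear problems in those spaces.
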